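# On the exact cost of sparse queries in randomized mirror descent for online optimization

Claude

*Autonomous unpublished manuscript*

Gasnikov, Nesterov and Spokoiny randomized mirror descent at the projection step, so that gradients are requested only at vertices of the simplex. Their regret bound covers linear losses. We determine how far this idea extends to convex polynomial losses of degree at most $d+1$, charged at the unrounded iterate. At each step, an unbiased stochastic gradient bounded by $M$ in the $\ell_\infty$-norm may be requested at one point with at most $s$ nonzero coordinates.

If $s<d$, no method converges in dimension $n\ge d+2$. For fixed $s\ge d$, the minimax average pseudo-regret over $N$ steps is $(1+o(1))K(d,s)M\sqrt{2\ln n/N}$ as $n\to\infty$ and $N/\ln n\to\infty$. Here $K(d,s)$ is the value of an extremal problem for symmetric polynomials. With $\lambda=\sqrt{d^3/s}$, it lies between $e^{\lambda/4}/3$ and $7e^{8\lambda}$. It equals $\cosh(2\sqrt2\,\lambda/3)+o(1)$ when $d\to\infty$ with $\lambda$ bounded.

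**Keywords:** mirror descent, online optimization, stochastic projection, sparse queries, lower bounds, extrapolation, extremal polynomials.

## 1. Introduction

Mirror descent (MD) goes back to Nemirovski and Yudin [1]. On the unit simplex
$$S_n=\Big\{x\ge0:\ \sum_{i=1}^n x_i=1\Big\},$$
with entropy as the prox-function, it takes the form of exponential weighting. If the stochastic gradients are bounded by $M$ in the $\ell_\infty$-norm, its average pseudo-regret after $N$ steps is at most $M\sqrt{2\ln n/N}$. This constant is asymptotically optimal already for linear losses [2].

In [3], Gasnikov, Nesterov and Spokoiny developed the matrix game algorithm of Grigoriadis and Khachiyan [4] into an online method, MD2. It treats the iterate $p^t$ as a distribution, draws a vertex from it, and requests the gradient only there. Their Theorem 2 shows that nothing is lost when the losses are linear, and they point out that their argument depends on linearity. This raises a question about all methods: what can be achieved for nonlinear losses if every query must be a vertex or, more generally, an *$s$-sparse* point, one with at most $s$ nonzero coordinates?

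**Remark 1.** For linear losses, charging the method at $p^t$ or at the sampled vertex gives the same expectation. For nonlinear losses the second convention fails trivially. If $f(x)=\frac M2\|x\|_2^2$, every $s$-sparse point has error at least $\frac M2(\frac1s-\frac1n)$. We therefore charge the loss at $p^t$ and require only the queries to be sparse.

The closest work is that of González, Guzmán and Paquette [5], who sample vertices to obtain differential privacy. They query the average of $s$ sampled vertices. The resulting gradient has bias $O(s^{-1/2})$ for smooth losses, bias $O(s^{-1})$ when the partial derivatives are also smooth, and no bias for quadratics. Their multilevel variant reduces the expected sample size, but its bias bound remains inversely proportional to the largest sample size.

Several of our tools come from other subjects. Expectations of polynomials at averages of random vertices are studied in [6], [7]. Cancelling bias by combining sample sizes is the generalized jackknife [8]. A cubic relation between degree and support size is familiar from the quantum collision problem [9], [10]. We adapt Zhandry's choice of interpolation nodes [11] and the combination of a random subset with a Chebyshev polynomial used by Bun and Thaler [12].

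In the present paper we solve the problem for convex polynomial losses. Section 2 extends MD2 to a method whose gradient estimate has no bias. Section 3 shows that, for fixed degree and sparsity, no method improves on it asymptotically, even by a constant factor. Section 4 evaluates the resulting factor $K(d,s)$. It stays bounded precisely when $s$ is at least of order $d^3$, although $s=d$ already suffices for convergence. Section 5 gives examples.

## 2. Online MD with a sparse stochastic projection

Fix integers $d,s\ge1$ and $n\ge2$. At step $t=1,\dots,N$, a method chooses a decision $p^t\in S_n$, and Nature chooses a loss $f_t$ and a stochastic oracle $g_t$. The method then chooses an $s$-sparse query $x^t\in S_n$ and observes only $g_t(x^t)$. Both sides may randomize and use the past. Following [3], we impose these **conditions**:

1. $f_t$ is a polynomial of degree at most $d+1$ that is convex on $S_n$.
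2. At every $x\in S_n$, the conditional mean of $g_t(x)$, given everything that precedes the answer, is $\nabla f_t(x)$.
3. At every $x\in S_n$, $\|g_t(x)\|_\infty\le M$ almost surely.
4. Nature may know $p^t$ when choosing $f_t$ and the law of $g_t$, but does not know the random draw that produces $x^t$.

Let $\mathcal R_{d,s}(n,N)$ be the infimum over methods, and the supremum over strategies of Nature, of the pseudo-regret
$$\max_{x\in S_n}\ E\,\frac1N\sum_{t=1}^N\big(f_t(p^t)-f_t(x)\big).$$

Write $\pi_j(x)=\sum_i x_i^j$. Let $\Psi_d$ be the space of real polynomials in $\pi_2,\dots,\pi_d$ of weighted degree at most $d$, where $\pi_j$ has weight $j$. An element $\psi\in\Psi_d$ can be evaluated at vectors of any length. Denote its constant term by $\psi^\circ$, and define
$$K(d,s)=\sup\{\psi^\circ:\ \psi\in\Psi_d,\ |\psi|\le1\text{ on }S_s\}.\tag{1}$$

A *rule* is a finite collection of numbers $c_j$ and points $w^j\in S_s$ such that
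$$\sum_j c_j\psi(w^j)=\psi^\circ\qquad\text{for all }\psi\in\Psi_d.\tag{2}$$
Its *cost* is $\Lambda=\sum_j|c_j|$.

Rules exist whenever $s\ge d$. Indeed, let $\bar e_u$ be the vector with $u$ coordinates equal to $1/u$ and the rest zero. Since $\pi_j(\bar e_u)=u^{1-j}$, we have $\psi(\bar e_u)=P(1/u)$ for a polynomial $P$ with $\deg P\le d-1$ and $P(0)=\psi^\circ$. Thus every set $U\subset\{1,\dots,s\}$ with $|U|\ge d$ gives a rule with points $\bar e_u$ and Lagrange weights
$$c_u=\prod_{v\in U\setminus\{u\}}\frac{u}{u-v}.\tag{3}$$
By linear programming duality, the least cost of a rule supported on $\bar e_1,\dots,\bar e_s$ is
$$\bar K(d,s)=\max\{P(0):\ \deg P\le d-1,\ |P(1/u)|\le1\text{ for }u=1,\dots,s\}.\tag{4}$$
Hence $1\le K\le\bar K<\infty$ for $s\ge d$.

In this case $K$ is the norm of the functional $\psi\mapsto\psi^\circ$ on a finite-dimensional subspace of $C(S_s)$. The unit ball of the dual space is the convex hull of the point evaluations and their negatives. Therefore the supremum (1) is attained, and there is a rule of cost exactly $K$.

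**<u>Algorithm MD3 (a rule of cost $\Lambda$ and the horizon $N$ are given)</u>**

*Set $\gamma=(\Lambda M)^{-1}\sqrt{2\ln n/N}$. At step $t$, take the decision*
$$p_i^t\ \propto\ \exp\Big(-\gamma\sum_{\tau<t}\hat g_i^\tau\Big).$$
*Draw $j$ with probability $|c_j|/\Lambda$, and independently draw $i_1,\dots,i_s$ from $p^t$. Put*
$$x^t=\sum_{l=1}^s w_l^je_{i_l},\qquad \hat g^t=\Lambda\,\operatorname{sign}(c_j)\,g_t(x^t).$$

**Theorem 1.** *Under conditions 1–4, the pseudo-regret of MD3 is at most $\Lambda M\sqrt{2\ln n/N}$. In particular, for $s\ge d$ and all $n,N$,*
$$\mathcal R_{d,s}(n,N)\le K(d,s)\,M\sqrt{\frac{2\ln n}{N}}.$$

**Proof of Theorem 1.** Let $w\in S_s$ and $X=\sum_l w_le_{i_l}$, where the $i_l$ are independent with distribution $p$. A joint cumulant of order $r$ of the coordinates of $X$ equals $\pi_r(w)$ times the corresponding cumulant of $e_{i_1}$. The moment–cumulant formula gives
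$$E\,X_{a_1}\cdots X_{a_q}=\sum_{\mathcal P}\prod_{B\in\mathcal P}\pi_{|B|}(w)\,\kappa_B.$$
Here $\mathcal P$ ranges over partitions of $\{1,\dots,q\}$, and the cumulants $\kappa_B$ do not depend on $w$. Since $\pi_1(w)=1$, the right side belongs to $\Psi_d$ when $q\le d$. Its constant term comes from the partition into singletons and equals $p_{a_1}\cdots p_{a_q}$.

The coordinates of $\nabla f_t$ have degree at most $d$. By (2) and conditions 2 and 4, the conditional mean of $\hat g^t$ is therefore $\nabla f_t(p^t)$. Also $\|\hat g^t\|_\infty\le\Lambda M$. The standard bound for exponential weighting [2, Theorem 2.2] gives, for every $x\in S_n$,
$$\sum_{t=1}^N\langle\hat g^t,p^t-x\rangle\le\frac{\ln n}{\gamma}+\frac{\gamma N\Lambda^2M^2}{2}=\Lambda M\sqrt{2N\ln n}.$$
Take expectations and use the convexity of $f_t$. ∎

## 3. A lower bound for all methods with sparse queries

A general method need not sample from its iterate or use unbiased estimates. It can choose both the support and the weights of each query adaptively. We show that this freedom gives no asymptotic advantage.

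**Theorem 2.** *Fix $d,s\ge1$.*

*(a) If $s<d$, there is $c_d>0$ such that $\mathcal R_{d,s}(n,N)\ge c_dM$ for all $n\ge d+2$ and all $N$.*

*(b) If $s\ge d$, then, as $n\to\infty$ and $N/\ln n\to\infty$,*
$$\mathcal R_{d,s}(n,N)=(1+o(1))\,K(d,s)\,M\sqrt{\frac{2\ln n}{N}}.$$

*Both lower bounds hold with $f_1=\dots=f_N$. In (a), the oracle can be exact.*

**Proof of Theorem 2.** For (a), consider
$$f_\pm(x)=\frac M3\Big[\sum_{i=1}^{d+1}\Big(x_i-\frac1{d+2}\Big)^2\pm x_1\cdots x_{d+1}\Big].$$
On $S_n$, the Hessian of the product has nonnegative entries and row sums at most $1$. Thus both functions are convex, and $\|\nabla f_\pm\|_\infty\le M$. Every nonzero partial derivative of the product contains $d>s$ distinct coordinates. The two gradients therefore agree at all admissible queries, and the decisions have the same law under $f_+$ and $f_-$.

For $n\ge d+2$, the vector $(x_1,\dots,x_{d+1})$ ranges over a set independent of $n$. The point with all coordinates $1/(d+2)$ is interior to this set. At that point $f_++f_-=0$ and $\nabla f_+\ne0$. Hence $\min f_++\min f_-=-2c_dM$ for some $c_d>0$. Since $f_++f_-\ge0$ everywhere, one of the two pseudo-regrets is at least $c_dM$.

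For (b), Theorem 1 gives the upper bound. We prove the lower bound in three steps.

*Step 1: the losses.* Let $\psi$ attain (1), and write $K=K(d,s)$. On every simplex and for $j\ge2$,
$$0\le\pi_j\le\pi_2\le1,\qquad\|\nabla\pi_j\|_2\le j,\qquad\|\nabla^2\pi_j\|_{\rm op}\le j^2.$$
Consequently there is $C\ge1$, independent of $n$, such that on $S_n$
$$|\psi(x)-K|\le C\|x\|_2^2,\qquad\|\nabla\psi(x)\|_2\le C,\qquad\|\nabla^2\psi(x)\|_{\rm op}\le C.\tag{5}$$

Fix $\eta\in(0,1/4)$, and set $A=C^2/\eta$, $b=\lceil2A/\eta\rceil$ and $m=\lfloor n/b\rfloor$. Choose disjoint groups $G_1,\dots,G_m$ of $b$ coordinates each, and put $y_a(x)=\sum_{i\in G_a}x_i$. For $\theta\in\{1,\dots,m\}$ define
$$f_\theta(x)=\delta\big[V(x)-y_\theta(x)\psi(x)\big],\qquad V(x)=A\|x\|_2^2+\eta\sum_{a=1}^m y_a(x)^2,$$
where $\delta>0$ is chosen below.

The degree of $f_\theta$ is at most $d+1$. It is convex on $S_n$, because (5) gives
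$$\delta^{-1}\langle\nabla^2f_\theta(x)h,h\rangle\ge(2A-C)\|h\|_2^2+2\eta\,y_\theta(h)^2-2C|y_\theta(h)|\,\|h\|_2\ge\Big(2A-C-\frac{C^2}{2\eta}\Big)\|h\|_2^2\ge0.$$

By (5) and $A\ge C$, we have $f_\theta(x)\ge-\delta Ky_\theta(x)$. At the uniform distribution on $G_\theta$, the value of $f_\theta$ is at most $\delta(2\eta-K)$. Thus
$$f_\theta(x)-\min_{S_n}f_\theta\ge\delta\big[K(1-y_\theta(x))-2\eta\big].\tag{6}$$

*Step 2: the oracle.* Set
$$\sigma=(1-2\eta)M,\qquad\sigma'=\frac{\eta M}{C},\qquad\delta=(1-\eta)\sigma\sqrt{\frac{2\ln m}{N}}.$$
At a point $x$, the oracle returns
$$g(x)=\delta\nabla V(x)-\sigma\sum_{a=1}^m\xi_a\mathbf 1_{G_a}-\sigma'\zeta\,\nabla\psi(x).$$
Here $\xi_1,\dots,\xi_m,\zeta$ are fresh independent random signs with
$$E\xi_\theta=\frac{\delta\psi(x)}{\sigma},\qquad E\xi_a=0\ \ (a\ne\theta),\qquad E\zeta=\frac{\delta y_\theta(x)}{\sigma'}.$$
In our limit $\delta/M\to0$, so these means tend to zero uniformly on $S_n$, and the signs are eventually well defined. We have $Eg(x)=\nabla f_\theta(x)$, and eventually
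$$\|g(x)\|_\infty\le2\delta(A+\eta)+\sigma+\eta M\le M.$$
Conditions 1–4 hold.

*Step 3: the method cannot find $G_\theta$.* Reveal all the signs to the method. This can only help it, since they determine $g(x)$ without knowledge of $\theta$. Fix the method's own randomness. All estimates below are uniform in this choice.

Let $P_\theta$ be the law of the sign sequence, and let $P_0$ be the law under which all signs are independent and fair. Put $\rho=\eta(\sigma'/\sigma)^2\le\eta$ and
$$\mathcal L=\Big\{a:\ \sum_{t=1}^N\big(y_a(x^t)+y_a(p^t)\big)>\rho N\Big\}.$$
Then $|\mathcal L|\le2/\rho$, a constant independent of $n$ and $N$. We claim that
$$\frac1m\sum_{\theta=1}^mP_\theta(\theta\in\mathcal L)\to0.\tag{7}$$

Let $P'_\theta$ be obtained from $P_\theta$ by making $\zeta^t$ fair whenever $\sum_{\tau\le t}y_\theta(x^\tau)>\rho N$. Every sign sequence with $\theta\notin\mathcal L$ has the same probability under the two laws. Hence $P'_\theta(\theta\in\mathcal L)=P_\theta(\theta\in\mathcal L)$.

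Let $\alpha_t$ and $\beta_t$ be the conditional means of $\xi_\theta^t$ and $\zeta^t$ under $P'_\theta$. Then
$$Z=\ln\frac{dP'_\theta}{dP_0}=\sum_{t=1}^N\big[\ln(1+\alpha_t\xi_\theta^t)+\ln(1+\beta_t\zeta^t)\big].$$
Since $x^t$ is $s$-sparse, $|\psi(x^t)|\le1$, and so $|\alpha_t|\le\delta/\sigma$. This is the only use of sparsity. The definition of $P'_\theta$ gives $\sum_t\beta_t^2\le\rho N(\delta/\sigma')^2$. Therefore
$$\sum_{t=1}^N(\alpha_t^2+\beta_t^2)\le(1+\eta)\frac{N\delta^2}{\sigma^2}\le2(1-\eta)\ln m.$$

If a sign $\xi$ has mean $\alpha$ with $|\alpha|\le1/2$, then $\ln(1+\alpha\xi)$ has mean at most $\frac12\alpha^2(1+\alpha^2)$ and variance at most $4\alpha^2$. Thus $Z$ is the sum of a term bounded above by $(1-\eta+o(1))\ln m$ and a martingale of variance at most $8\ln m$. By Chebyshev's inequality,
$$P'_\theta\big(Z>(1-\eta/2)\ln m\big)=o(1).$$
It follows that
$$\frac1m\sum_\theta P'_\theta(\theta\in\mathcal L)\le o(1)+m^{-\eta/2}\sum_\theta P_0(\theta\in\mathcal L)\le o(1)+\frac{2m^{-\eta/2}}{\rho},$$
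which proves (7).

The regret relative to a minimizer of $f_\theta$ is always nonnegative. When $\theta\notin\mathcal L$, it is at least $\delta[K(1-\eta)-2\eta]$ by (6). Average over $\theta$ and the method's randomness, and use $\ln m\sim\ln n$. We obtain
$$\liminf\frac{\mathcal R_{d,s}(n,N)}{M\sqrt{2\ln n/N}}\ge(1-\eta)(1-2\eta)\big[K(1-\eta)-2\eta\big].$$
Let $\eta\to0$. ∎

**Remark 2.** The proof allows every $p^t$ to depend on all $N$ answers. The lower bounds therefore apply to ordinary stochastic optimization, where one point is returned at the end. Averaging the decisions of MD3 gives the matching upper bound in (b).

**Remark 3.** The term $o(1)$ in (b) depends on $d$ and $s$. The oracle in (b) is noisy, and its answer need not be the gradient of a convex realization, as condition 2 of [3] permits. We do not determine the optimal constant for exact gradients.

## 4. The size of the factor $K(d,s)$

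**Theorem 3.** *Let $s\ge d\ge1$ and $\lambda=\sqrt{d^3/s}$.*

*(a) We have*
$$\tfrac13e^{\lambda/4}\le K(d,s)\le\bar K(d,s)\le7e^{8\lambda}.$$

*(b) If $d\to\infty$ and $\lambda\to\lambda_0\in[0,\infty)$, then both $K(d,s)$ and $\bar K(d,s)$ tend to*
$$\cosh\Big(\frac{2\sqrt2}{3}\lambda_0\Big).$$

In regime (b), an asymptotically optimal rule can thus be found from the linear program (4), which does not involve $n$ or $N$.

**Motivation.** The probability that $d$ independent draws from $x$ are distinct belongs to $\Psi_d$. It separates $s$-sparse points from very diffuse ones only while $s$ is at most of order $d^2$. Following the collision algorithm of [9] and its polynomial version in [12], we instead spend half the degree on drawing distinct indices. The other half is spent on a polynomial in their total mass. Unlike in the collision problem, the result must be bounded for arbitrary unequal weights. Lemma 1 provides such a bound without losing the constant.

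We use the polynomials $W_m$ and $F_k$, of degrees $m-1$ and $k-1$, defined by
$$W_m(\mu)=\prod_{i=1}^{m-1}\Big(1-\frac{i\mu}{m}\Big),\qquad F_k(\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}.$$
Both equal $1$ at zero. On $[0,1]$, $W_m$ is positive and nonincreasing, and $0\le F_k(\mu)\le\min\{1,(k^2\mu)^{-1}\}$.

**Lemma 1.** *Let $1\le m\le d\le s$, $0<\eta<1$ and $a=(1-\eta)m/s$. Every real polynomial $R$ of degree at most $d-m$ satisfies*
$$\frac{|R(0)|}{K(d,s)}\le\max_{[a,1]}W_m|R|+e^{-\eta m}\max_{[0,a]}|R|.$$

**Proof.** Put
$$\psi(x)=\sum_{i_1,\dots,i_m\ \rm distinct}x_{i_1}\cdots x_{i_m}\,R(x_{i_1}+\dots+x_{i_m}).$$
By inclusion–exclusion, $\psi$ is a polynomial in the power sums with coefficients independent of the length of $x$. On simplices it is therefore an element of $\Psi_d$. Evaluating it at $\bar e_u$ and letting $u\to\infty$ gives $\psi^\circ=R(0)$. It remains to bound $|\psi(x)|$ for $x\in S_s$.

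Let $I$ be an $m$-element subset of the support of $x$, with mass $\mu_I$. The probability that $m$ successive draws from $x$ without replacement produce $I$ is
$$\prod_{i\in I}x_i\sum_{\text{orderings of }I}\ \prod_{l=1}^{m-1}\frac1{1-x_{i_1}-\dots-x_{i_l}}\ \ge\ \frac{m!\prod_{i\in I}x_i}{W_m(\mu_I)}.$$
This is Jensen's inequality: the function $\prod_l(1-z_l)^{-1}$ is convex, and the $l$-th partial sum averages to $l\mu_I/m$ over the orderings. The probabilities sum to at most $1$. Hence the terms of $\psi$ with $\mu_I\ge a$ contribute at most $\max_{[a,1]}W_m|R|$ in absolute value.

For the remaining terms, draw $i_1,\dots,i_m$ independently from $x$. Since
$$Ee^{-sx_{i_1}}=\sum_{i=1}^sx_ie^{-sx_i}\le e^{-1},$$
Markov's inequality gives $P(x_{i_1}+\dots+x_{i_m}<a)\le e^{sa-m}=e^{-\eta m}$. ∎

For the sharp constant we need a substitute for the Chebyshev polynomial that takes the weight $W_m$ into account. We place its zeros at quantiles of an explicit measure, a standard device in weighted potential theory [13].

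**Lemma 2.** *There are real polynomials $Q_m$ of degree $m+1$ such that*
$$W_m(\mu)|Q_m(\mu)|\le e^2(2+16m^2\mu)^{3/2}\qquad(0\le\mu\le1),\tag{8}$$
*and $Q_m(z^2/m^2)\to\cos(8z/3)$ locally uniformly in $\mathbb C$.*

**Proof.** For $0<b\le1$, the function $\chi_b(\varphi)=\arctan(b\tan\varphi)$ maps $[0,\pi/2]$ onto itself, and $0<\chi_b'\le1/b$. Set $b_i=\sqrt{1-i/m}$ and
$$\Theta(\varphi)=4m\varphi-2\sum_{i=1}^{m-1}\chi_{b_i}(\varphi).$$
Since $\sum_i1/b_i<2m$, we have $0<\Theta'\le4m$. Also $\Theta(0)=0$ and $\Theta(\pi/2)=(m+1)\pi$. Define
$$\Theta(\varphi_j)=\big(j-\tfrac12\big)\pi,\qquad Q_m(\mu)=\prod_{j=1}^{m+1}\Big(1-\frac{\mu}{\sin^2\varphi_j}\Big).$$

For fixed $v\ge0$,
$$\Theta(v/m)\to v\Big(4-2\int_0^1\sqrt{1-y}\,dy\Big)=\frac{8v}3.$$
Thus $m\sin\varphi_j\to\frac38(j-\frac12)\pi$ for each $j$. The bound on $\Theta'$ also gives $m\sin\varphi_j\ge(2j-1)/4$. Dominated convergence and the product formula for the cosine prove the stated limit.

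To prove (8), fix $\mu\in(0,1]$ and let $\ell(\varphi)=\ln|1-\mu/\sin^2\varphi|$. The substitution $y=\cot\chi_b$ and the Poisson formula for the half-plane give
$$\frac2\pi\int_0^{\pi/2}\ell\,d\chi_b=\frac2\pi\int_0^\infty\frac{\ln|1-\mu-\mu b^2y^2|}{1+y^2}\,dy=\ln(1-\mu+\mu b^2).$$
Applying this with $b=1$ and $b=b_i$, we get
$$\frac1\pi\int_0^{\pi/2}\ell\,d\Theta=-\ln W_m(\mu).\tag{9}$$

Put $L=\ln(2+16m^2\mu)$, and let $\tilde\ell$ be $\ell$ clipped to $[-L,L]$. Since $\sin\varphi_j\ge1/(4m)$, we have $\ell(\varphi_j)\le\tilde\ell(\varphi_j)$. The function $\tilde\ell$ decreases from $L$ to $-L$ and then is nondecreasing and nonpositive. Its variation is therefore at most $3L$.

The counting function of the $\varphi_j$ differs from $\Theta/\pi$ by at most $1/2$, and the two agree at both endpoints. Integration by parts and (9) yield
$$\ln|Q_m(\mu)|\le\frac1\pi\int\tilde\ell\,d\Theta+\frac32L\le-\ln W_m(\mu)+\frac32L+\frac{4m}\pi\int_0^{\pi/2}(-L-\ell)_+\,d\varphi.$$

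For $y\ge L$, the condition $\ell<-y$ confines $\sin^2\varphi$ to an interval of length at most $4\mu e^{-y}$. We have $|\sin^2\varphi-\sin^2\varphi'|\ge\sin^2(\varphi-\varphi')$ on $[0,\pi/2]$. Hence this set of $\varphi$ has length at most $\pi\sqrt\mu\,e^{-y/2}$. Integrating over $y\ge L$ bounds the last term by $8m\sqrt\mu\,e^{-L/2}\le2$. This proves (8). ∎

**Proof of Theorem 3.**

*Lower bound in (a).* For $d=1$ it follows from $K\ge1$. For $d\ge2$, apply Lemma 1 with $m=\lceil d/2\rceil$, $\eta=1/2$ and the Chebyshev polynomial
$$R(\mu)=T_{d-m}\Big(\frac{1+a-2\mu}{1-a}\Big).$$
Then $|R|\le1$ on $[a,1]$. Since $d-m\ge d/3$ and $a\ge d/(4s)$,
$$\max_{[0,a]}|R|=R(0)\ge\tfrac12e^{2(d-m)\sqrt a}\ge\tfrac12e^{\lambda/3}.$$
Using $\lambda\le d$, we obtain $1/K\le2e^{-\lambda/3}+e^{-d/4}\le3e^{-\lambda/4}$.

*Upper bound in (a).* We choose nodes for which the weights (3) have total absolute value at most $7e^{8\lambda}$.

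If $s<4d$, take $U=\{1,\dots,d\}$. Since $d<2\lambda$,
$$\sum_u|c_u|=\sum_{u=1}^d\frac{u^{d-1}}{(u-1)!\,(d-u)!}\le\frac{(2d)^{d-1}}{(d-1)!}\le(2e)^{d-1}\le e^{4\lambda}.$$

Now let $s\ge4d$. Put $J=\lceil2\lambda\rceil\le d$ and $\Delta=\lfloor s/(2J)\rfloor\ge s/(3J)$. Define integers $v_1>\dots>v_d=1$ by
$$v_j=\big\lceil(j+1)^2v_{j+1}/j^2\big\rceil.$$
The sequence $j^2v_j$ is nonincreasing and is bounded by $\sum_{l\le d}l^2\le d^3$. Thus $v_j\le s\lambda^2/j^2$. Let $U$ consist of:

- the large nodes $s-l\Delta$, $0\le l\le J$, which lie in $[s/2,s]$;
- the small nodes $v_j$, $J<j\le d$, which lie below $s/4$.

For a large node $u$, the factors of (3) belonging to small nodes have product
$$\prod_{j>J}(1-v_j/u)^{-1}\le\exp\Big(\sum_{j>J}\frac{4\lambda^2}{j^2}\Big)\le e^{2\lambda}.$$
The large nodes therefore have total absolute weight at most
$$e^{2\lambda}\sum_{l=0}^J\frac{(s/\Delta)^J}{l!\,(J-l)!}\le e^{2\lambda}\frac{(6J)^J}{J!}\le6e^{2\lambda}(6e)^{J-1}\le6e^{8\lambda}.$$

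For a small node $v_j$, monotonicity of $l^2v_l$ gives $|1-v_l/v_j|\ge|1-j^2/l^2|$. Moreover,
$$\prod_{l\le d,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\ge\frac12.$$
Hence the other small nodes contribute a factor of at most $2j^{2J}/(J!)^2$ to $|c_{v_j}|$. The large nodes contribute at most $(4\lambda^2/j^2)^{J+1}$. Consequently
$$\sum_{j>J}|c_{v_j}|\le2\Big(\frac{(2\lambda)^J}{J!}\Big)^2\sum_{j>J}\frac{4\lambda^2}{j^2}\le4\lambda e^{4\lambda}\le e^{8\lambda}.$$
This proves (a).

On $[0,1/s]$, each Lagrange basis polynomial with nodes $1/u$, $u\in U$, has its largest modulus at zero. Thus every $P$ feasible in (4) also satisfies
$$|P(1/u)|\le7e^{8\lambda}\qquad\text{for all integers }u\ge1.\tag{10}$$

*Lower bound in (b).* Fix $\eta\in(0,1)$, and take
$$m=\Big\lfloor\frac d{2+2\eta}\Big\rfloor,\qquad k=\lfloor\eta m\rfloor,\qquad a=\frac{(1-\eta)m}{s},\qquad R(\mu)=Q_m(\mu-a)F_k(\mu)^2.$$
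For large $d$, we have $k\ge\eta m/2$ and $m+\deg R\le d$. Also
$$m^2a\to z_0^2,\qquad z_0=\lambda_0\sqrt{\frac{1-\eta}{(2+2\eta)^3}}.$$
By Lemma 2, $R(0)\to\cosh(8z_0/3)$, and $R$ remains bounded on $[0,a]$.

On $[a,1]$, use $W_m(\mu)\le W_m(\mu-a)$ and (8) to get
$$W_m(\mu)|R(\mu)|\le\frac{e^2(2+16m^2\mu)^{3/2}}{(k^2\mu)^2}.$$
This is at most $1$ once $m^2\mu$ exceeds a constant depending only on $\eta$. On the rest of $[a,1]$, the limit in Lemma 2 gives $W_m|R|\le1+o(1)$ uniformly.

Lemma 1 now yields $\liminf K\ge\cosh(8z_0/3)$. As $\eta\to0$, we have $8z_0/3\to2\sqrt2\,\lambda_0/3$.

*Upper bound in (b).* We use two classical results.

- **Carlitz** [14], with parameter $1$. Let $\nu$ place mass $\frac12u^{u-1}e^{-u}/u!$ at each of the points $\pm u^{-1/2}$, $u=1,2,\dots$. Then $\nu$ is a probability measure, and its orthonormal polynomials satisfy $q_{-1}=0$, $q_0=1$ and
$$q_j(z)=\sqrt{j+1}\,z\,q_{j-1}(z)-\sqrt{(j+1)/j}\;q_{j-2}(z).$$
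- **Duffin and Schaeffer** [15, Theorem 6.2.6]. If an entire function of exponential type at most $\tau$ is real and bounded by $1$ in modulus on $\mathbb R$, then its modulus at $iy$ is at most $\cosh\tau y$ for real $y$.

Put $r_j=|q_j(z)|/(j+1)^{1/4}$ and $r_{-1}=0$. The recurrence gives
$$r_j\le\sqrt{j+1}\,|z|\,r_{j-1}+r_{j-2}.$$
For $y\ge0$, the matrix $\begin{pmatrix}2y&1\\1&0\end{pmatrix}$ has operator norm $y+\sqrt{1+y^2}\le e^y$. Multiplying these norms, we obtain
$$|q_j(z)|\le(j+1)^{1/4}\exp\big(\tfrac13(j+2)^{3/2}|z|\big)\qquad(z\in\mathbb C).\tag{11}$$

Let $P$ attain (4). Fix $\eta>0$, set $k=\lceil\eta d\rceil$, and define
$$H(z)=P(z^2)\,W_k(kz^2)\,F_k(kz^2).$$
Then $H(0)=\bar K$, and the degree $D$ of $H$ satisfies $D+2\le(2+4\eta)d$. At $z^2=1/u$, the product of the last two factors vanishes if $u<k$. Otherwise it lies between $0$ and $\min\{1,u/k^3\}$.

Let $B$ bound the right side of (10) along our sequence. Since $u^{u-1}e^{-u}/u!\le u^{-3/2}$,
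$$\int H^2\,d\nu\le B^2\sum_{u\ge1}u^{-3/2}\min\{1,u/k^3\}\le4B^2k^{-3/2}.$$
Expand $H$ in $q_0,\dots,q_D$, and apply the Cauchy–Schwarz inequality and (11). This gives
$$|H(zd^{-3/2})|\le2B\Big(\frac{2+4\eta}{\eta}\Big)^{3/4}e^{\tau|z|},\qquad\tau=\tfrac13(2+4\eta)^{3/2}.$$

Pass to a subsequence along which $\bar K$ tends to its upper limit. By Montel's theorem, a further subsequence of $H(zd^{-3/2})$ converges locally uniformly to an even entire function $H_\infty$. This function is real on $\mathbb R$ and has type at most $\tau$.

We have $|H(zd^{-3/2})|\le1$ at $z=\sqrt{d^3/u}$ for $u=1,\dots,s$. These points become dense in $[\lambda_0,\infty)$, so $|H_\infty|\le1$ there. Since $H_\infty$ is even, the function
$$v\mapsto H_\infty\Big(\sqrt{v^2+\lambda_0^2}\Big)$$
is entire and satisfies the hypotheses of the Duffin–Schaeffer theorem. At $v=i\lambda_0$ we obtain
$$\limsup\bar K=H_\infty(0)\le\cosh(\tau\lambda_0).$$
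Let $\eta\to0$, so that $\tau\to2\sqrt2/3$. Together with $K\le\bar K$, this completes the proof. ∎

## 5. Applications of MD3

**Example 1 (queries at vertices).** For quadratic losses, $d=1$ and $\Psi_1$ consists of constants. Thus $K(1,1)=1$, and MD3 becomes the nonadaptive MD2 of [3]. This recovers the absence of bias noted in [5]. For cubic losses and $n\ge4$, Theorem 2(a) shows that every method restricted to vertices fails, even with exact gradients. With the convention of Remark 1, the bound in expectation in Theorem 2 of [3] therefore extends from degree one to degree two, and to no higher degree.

**Example 2 (cubic losses).** Here $\Psi_2=\{\alpha+\beta\pi_2\}$, and $\pi_2$ ranges over $[1/s,1]$ on $S_s$. Hence $K(2,s)=(s+1)/(s-1)$ for $s\ge2$. For fixed $s\ge2$, as $n\to\infty$ and $N/\ln n\to\infty$,
$$\mathcal R_{2,s}(n,N)\sim\frac{s+1}{s-1}\,M\sqrt{\frac{2\ln n}{N}}.$$
The optimal method is simple. With probability $s/(s+1)$, it queries the average of $s$ sampled vertices and steps against the observed gradient. Otherwise it queries one sampled vertex and steps *along* the observed gradient.

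**Example 3 (aggregation with logistic loss).** Suppose that $f_t$ is convex and that each of its partial derivatives is within $\varepsilon$, on $S_n$, of a polynomial of degree at most $d$. The estimate in MD3 then has bias at most $(\Lambda+1)\varepsilon$ in the $\ell_\infty$-norm. The bound of Theorem 1 increases by at most $2(\Lambda+1)\varepsilon$.

Take $f_t(x)=\ln(1+e^{\langle a^t,x\rangle})$ with $\|a^t\|_\infty\le1$ and exact gradients, so that $M=1$. The function $(1+e^{-z})^{-1}$ is analytic for $|z|<\pi$, and its Taylor polynomial gives $\varepsilon=O(3^{-d})$. Choose $d=\lceil\ln N\rceil$, $s=d^3$ and the rule from (4). Since $\cosh(2\sqrt2/3)<1.48$, Theorem 3(b) bounds the pseudo-regret by
$$1.48\sqrt{\frac{2\ln n}{N}}$$
for all sufficiently large $N$ and all $n\ge2$. Each query has at most $\lceil\ln N\rceil^3$ nonzero coordinates. For comparison, the $O(1/s)$ bias bound of [5] guarantees this order of regret when $s$ is of order $\sqrt{N/\ln n}$.

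## References

1. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
2. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
3. A. V. Gasnikov, Yu. E. Nesterov, V. G. Spokoiny. On the efficiency of a randomized mirror descent algorithm in online optimization problems. *Comput. Math. Math. Phys.* 55 (2015).
4. M. D. Grigoriadis, L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18 (1995), 53–58.
5. T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912.
6. Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.
7. E. de Klerk, M. Laurent, Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173.
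8. W. R. Schucany, H. L. Gray, D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66 (1971), 524–533.
9. G. Brassard, P. Høyer, A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *Proc. LATIN*, 1998.
10. S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* 51 (2004), 595–605.
11. M. Zhandry. How to construct quantum random functions. *Proc. FOCS*, 2012.
12. M. Bun, J. Thaler. Dual polynomials for collision and element distinctness. arXiv:1503.07261.
13. E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
14. L. Carlitz. On some polynomials of Tricomi. *Boll. Un. Mat. Ital.* 13 (1958), 58–64.
15. R. P. Boas. *Entire Functions.* Academic Press, 1954.
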